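# Syndrome consistency as a certificate: a zero–one law for stable decoders of quantum LDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast decoders for quantum low-density parity-check (qLDPC) codes stop as soon as their correction reproduces the measured syndrome. Simulations indicate that such corrections are seldom logically wrong, but the standard guarantees concern particular decoders under weak noise. Here, we prove a zero–one law for this stopping rule that holds for independent faults at every noise rate. Call a decoder *stable* if changing one fault or random seed changes few residual bits, and if few such changes can clear any given violated detector. On a sparse detector error model of distance $d$, a decoder with fixed stability parameters has probabilities of being consistent and right, and of being consistent and wrong, whose product is $e^{-\Omega(d)}$. The bound is independent of the block length and covers every message-passing network of fixed depth, whatever its weights. We also prove a quantum counterpart. Any finite-range channel on a qLDPC stabilizer code, of any strength, followed by ideal postselection on the trivial syndrome, is exponentially close to a multiple of one logical unitary. On the rotated surface code, this unitary can be taken to be a Pauli operator. The results are asymptotic, and their constants are too large for present-day distances.

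## I. Introduction

A fault-tolerant quantum computer must decode its syndromes as quickly as it produces them. Accurate decoders for qLDPC codes are expensive, so practical designs run a cheap decoder first and keep the expensive one for shots on which the first visibly fails [1–4]. Hu, Wang, Luo, Xiang and Zhao [1] recently built a neural *triage* decoder for high-rate codes on this principle. A message-passing network proposes a correction, and the shot exits immediately if that correction matches the syndrome. They prove that, under conditions on the Tanner graph, even exact bitwise marginals produce mismatches at a distance-independent order in the noise rate. They also observe numerically that matching but incorrect corrections are far rarer than mismatches.

The architecture depends on this last observation, since a wrong correction that exits early is never examined again. Similar behaviour has long been seen in classical belief propagation [5]. Yet a matching syndrome alone says nothing about the logical class, because adding a logical operator preserves the match.

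Existing guarantees address other questions. Cluster counting controls minimum-weight decoding under weak noise [6,7], now with efficient algorithms [8] and for coherent errors [9]. Logical error rates can be learned from syndromes when the noise is a composition of local Pauli channels, each dominated by the identity [10,11]. The residual error of a nonlinear decoder need not have this form. Certified training targets the low-weight failures of individual networks [12]. The classical trade-off between erasures and undetected errors [13] concerns likelihood-based acceptance tests.

In this work, we show that the early exit is protected by the *stability* of the decoder. On the shots it accepts, a stable decoder is either almost always right or almost always wrong, unless it almost never accepts. Consequently, if it accepts and is right on a constant fraction of shots, its undetected error probability is exponentially small in the distance. We place no bound on the fault probabilities or on the firing rate of any detector. For decoders of finite range, we obtain a sharper relation between detected and undetected failures. We then extend the law to finite-range quantum channels, including strong coherent and non-unital noise.

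## II. Results

### A zero–one law for stable decoders

A detector error model (DEM) consists of binary matrices $H$ and $L$. A fault vector $e$ has syndrome $He$ and logical effect $Le$. We call a vector $x$ *trivial* if $Hx=0$ and $Lx=0$, and *logical* if $Hx=0$ and $Lx\ne0$. The distance $d$ is the least weight of a logical vector. The DEM may describe any number of noisy measurement rounds.

We collect all randomness in an *input* $\omega=(\omega_1,\dots,\omega_M)$ with independent, finite-valued coordinates. These are the faults and the random seeds of the decoder, and their distributions are arbitrary. The decoder returns $\hat e$, leaving the residual error $r(\omega)=e+\hat e$. The residual syndrome $Hr$ is observable, and we write $S(\omega)=|Hr(\omega)|$ for its weight.

For integers $a,b\ge1$, an input $\omega$ is **$(a,b)$-stable** if the following hold.

- **(S1)** Changing any one coordinate of $\omega$ changes $r$ by a vector of weight at most $a$, up to a trivial vector.
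- **(S2)** For each detector violated by $r(\omega)$, there are at most $b$ coordinates whose change, alone, can clear that detector.

These conditions count only the dependencies that matter at the given input. They do not restrict the depth or the receptive field of the decoder.

We also allow a later stage to *repair* the output. A repair is a vector $x$ with $Hx=Hr$, and the final correction is $\hat e+x$. It is right if $L(r+x)=0$. Let $P_{\rm right}$ and $P_{\rm wrong}$ be the probabilities that a shot is accepted and right, or accepted and wrong. Their sum is $P_{\rm acc}$. The ordinary early exit accepts when $S=0$ and uses $x=0$.

**Theorem 1 (Zero–one law).** *Let the columns of $H$ have weight at most $w$, and suppose that the input is $(a,b)$-stable with probability at least $1-\eta$. Accept a shot only if $S\le d/(132ab)$ and a repair of weight at most $d/4$ has been found, by any procedure. Then*

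$$
P_{\rm right}\,P_{\rm wrong}\le 6\exp\!\left(-\frac{d}{6\times10^4\,w\,a^2b^2}\right)+M\eta. \tag{1}
$$

Write $\varepsilon$ for the right-hand side. Suppose that every unaccepted shot is passed, with its original syndrome, to a fallback decoder with failure probability $P_{\rm fb}$. The combined decoder then fails with probability at most $P_{\rm fb}+\varepsilon/P_{\rm right}$. When $P_{\rm right}$ is of order one, a constant number of labelled shots suffices to bound it from below at fixed confidence.

The repair procedure needs no analysis. It may be the diversification search of Ref. [1], provided that its answer passes the two weight tests.

For message passing, stability follows from the architecture.

**Corollary 1 (Message-passing decoders).** *Let the rows and columns of $H$ have weight at most $w\ge2$, and let the fault mechanisms be independent. Suppose that a decoder runs $T$ rounds of message passing on the Tanner graph in total. It may use arbitrary update functions, messages of any size, and independent seeds at the fault nodes. Then Theorem 1 applies with $a=w^{2T}$, $b=w^{2T+1}$ and $\eta=0$. For fixed $w$, the product $P_{\rm right}P_{\rm wrong}$ is $e^{-\Omega(d)}$ at fixed $T$, and $e^{-\Omega(\sqrt d)}$ whenever $T\le\frac1{16}\log_w d$.*

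To see the mechanism, transform one accepted input into an independent one, a coordinate at a time. A step that preserves the residual syndrome changes $r$ by a trivial vector. The logical class can therefore change only if many steps alter the residual syndrome. We use (S2) to show that the residual syndrome stays light along the path and changes rarely.

Interpolation between inputs is familiar from lower bounds for stable algorithms [14], and related obstructions prevent shallow circuits from sampling good codes [15]. Here we need no clustering of approximate solutions and no linear distance. Ordinary concentration [16] would use (S1) alone and give $\exp[-\Omega(d^2/a^2M)]$. That bound does not decay when $M\ge d^2$, as happens for surface codes and for memories run for $d$ rounds.

### Detected and undetected failures

With geometric locality, the rate of detected failures controls the undetected ones. Place the faults, detectors and input coordinates on the *sites* of a finite metric space, with any number per site. The decoder has **range $R$** if each detector lies within distance $R$ of its faults, and each residual bit depends only on coordinates within distance $R$.

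A **block** is a ball of radius $32R$ about a site. We use two parameters:

- $D$ is the least number of blocks that cover a logical vector;
- $\Delta$ is the largest number of sites in a ball of radius $8R$.

On a bounded-degree Tanner graph at fixed $R$, we have $\Delta=O(1)$ and $D=\Theta(d)$. For a surface-code memory with phenomenological noise, take the sites to be space–time cubes whose side is the range. Then $\Delta$ is an absolute constant and $D=\Omega(d/R)$, with $R$ in lattice units.

**Theorem 2 (Trade-off).** *Consider a decoder of range $R$ with independent input coordinates and $D\ge2$. Accept exactly when $S=0$, with no repair. Then*

$$
P_{\rm right}\,P_{\rm wrong}\le\min\left\{\frac{\left[2\Delta\ln(1/P_{\rm acc})\right]^{D}}{2\,D!},\ e^{-D/(8\Delta)}\right\}. \tag{2}
$$

*In particular, if $P_{\rm right}\ge1/2$ and $P_{\rm inc}=1-P_{\rm acc}$, then $P_{\rm wrong}\le(4\Delta P_{\rm inc})^D/D!$.*

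An inconsistency floor of the kind found in Ref. [1] thus enters the bound on undetected errors only through its $D$-th power. Section IV E shows that Eq. (2) is sharp on lattices up to constants in the base and the exponent. It also shows that neither stability condition can be dropped from Theorem 1.

### Quantum noise of arbitrary strength

We now remove the Pauli noise assumption. Place the qubits of a stabilizer code on sites, and assign each check to a site within distance $R$ of all its qubits. Define $\Delta$ as before, and let $D$ be the least number of blocks that cover a nontrivial logical Pauli operator.

A channel $\mathcal N$ has **range $R$** if

$$
\mathcal N(\rho)=\operatorname{Tr}_{\rm anc}\,V\big(\rho\otimes|0\rangle\langle0|\big)V^\dagger.
$$

Here each site has a finite-dimensional ancilla, $|0\rangle$ is a product state, and conjugation by the unitary $V$ or its inverse enlarges supports by at most $R$. Shallow local circuits of arbitrary noisy gates are examples. Such a circuit may include syndrome extraction, a local decoder and feedback.

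After $\mathcal N$, measure the checks ideally, and let $\Pi_s$ project onto syndrome $s$. Accept if $s$ belongs to a prescribed set $\mathcal S$. Each $s\in\mathcal S$ must violate checks at no more than $t$ sites, and must have a Pauli repair $C_s$ with syndrome $s$ supported on at most $\tau$ blocks. On code states, the accepted branch is

$$
\mathcal E(\rho)=\sum_{s\in\mathcal S}C_s\Pi_s\,\mathcal N(\rho)\,\Pi_sC_s^\dagger,\qquad P_{\rm acc}=\max_\rho\operatorname{Tr}\mathcal E(\rho).
$$

Postselection on the trivial syndrome is the case $t=\tau=0$.

**Theorem 3 (The accepted branch is nearly unitary).** *Let $\mathcal N$ have range $R$, and let $m$ be an integer with $1\le m<D-2\tau$. If $P_{\rm acc}>0$, there is a logical unitary channel $\mathcal U$ such that*

$$
\|\mathcal E-P_{\rm acc}\,\mathcal U\|_\diamond\le8\left(\frac{e^{\kappa}\kappa^m}{m!}\right)^{1/2},\qquad \kappa=18\Delta\left(t+\ln\frac1{P_{\rm acc}}\right). \tag{3}
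$$

*If $t\le m/(400\Delta)$, then for every value of $P_{\rm acc}$,*

$$
\|\mathcal E-P_{\rm acc}\,\mathcal U\|_\diamond\le8\,e^{-m/(400\Delta)}. \tag{4}
$$

Neither bound depends on the number of physical or logical qubits. Unless acceptance is exponentially unlikely, the accepted branch can neither decohere the encoded state nor leak it to the environment. The unitary cannot be omitted, since $\mathcal N$ could be a transversal gate. On the surface code we can identify it.

**Corollary 2 (Heralded operations on the surface code).** *There are absolute constants $c,C>0$ with the following property. Apply a channel of lattice range $R\ge1$ to the $d\times d$ rotated surface code, and postselect ideally on the trivial syndrome. Then, for some logical Pauli unitary channel $\mathcal P$,*

$$
\|\mathcal E-P_{\rm acc}\,\mathcal P\|_\diamond\le Ce^{-cd/R}.
$$

The standard no-go theorems for transversal and shallow logical gates [17,18] concern deterministic operations that preserve the code space. Postselection evades them: transversal rotations followed by error detection produce arbitrary logical angles [19]. Corollary 2 shows that, for a fixed non-Pauli gate, every range-$R$ scheme heralded by the trivial syndrome has success probability $e^{-\Omega(d/R)}$. This scaling is attained.

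The closest antecedent of Theorem 3 is due to Bravyi, Lee, Li and Yoshida [20]. They prove that qLDPC code states have overlap $e^{-\Omega(d)}$ with states prepared by shallow circuits. We adopt their combination of finite dependence, a large independent set and truncated inclusion–exclusion. Our problem involves an encoded input and an environment. To handle these, we add a local approximation of the acceptance test, a thinning of the checks, and a dimension count.

## III. Discussion

These results give a reason for the reliability of early exits that does not depend on how a decoder was trained. A stable decoder may perform poorly because the noise is strong or its priors are wrong. Its failures then appear as residual syndrome, or as a systematic logical error that a few labelled shots reveal. Up to the error terms above, it cannot accept and be right on many shots while being silently wrong on a noticeable fraction of the others.

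The bounds have content when acceptance is more likely than their exponentially small right-hand sides. This includes the regime in which an early exit saves time. At a fixed noise rate, reaching that regime generally requires the range to grow with the code. Logarithmic range suffices at low noise [8], and on the surface code Theorems 2 and 3 remain informative for all $R=o(d)$.

Several limitations remain. The constants give no numerical guarantee for the codes of Ref. [1], which have $d\le20$. Those networks are also too deep for Corollary 1, and we have not determined their stability parameters. Theorems 1 and 2 allow arbitrarily many noisy rounds, whereas Theorem 3 requires the whole process to have finite range and the final measurement to be ideal. Finally, we do not know the optimal powers of $a$ and $b$ in Eq. (1).

## IV. Methods

### A. Interpolation between two shots

Put

$$
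t=\frac{d}{132ab},\qquad\theta=\frac{wa}{t},\qquad \beta=\frac1{432\,\theta b}=\frac{d}{57024\,wa^2b^2}.
$$

If $\theta>1/2$, the right-hand side of Eq. (1) exceeds one. We therefore assume $\theta\le1/2$, which also gives $a<d$.

Let $k_i(\omega)$ be the largest number of violated detectors that can be cleared by one change of coordinate $i$. Define

$$
g_i(\omega)=\frac{k_i(\omega)}{S(\omega)+t},\qquad\Phi(\omega)=\ln\big(S(\omega)+t\big).
$$

Suppose that $\omega$ is stable and that $y$ differs from it only in coordinate $i$. By (S1), at most $wa$ detectors change. By (S2), $\sum_i k_i\le bS$. Hence

$$
g_i(\omega)\le\theta,\qquad\sum_i g_i(\omega)\le b,\qquad|\Phi(\omega)-\Phi(y)|\le\theta. \tag{5}
$$

Since $S(y)\ge S(\omega)-k_i(\omega)$, we also have

$$
\Phi(\omega)-\Phi(y)\le-\ln\big(1-g_i(\omega)\big)\le2g_i(\omega). \tag{6}
$$

A **half-sweep** is the following process $(X_u)_{0\le u\le1/2}$. Draw $X_0$ from the input distribution, and give each coordinate an independent clock $u_i$, uniform on $[0,1]$. If $u_i\le1/2$, replace coordinate $i$ by an independent copy at time $u_i$. Let $X_i^-$ and $X_i^+$ be the inputs just before and just after this update.

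Each coordinate is either never updated, or switches between two independent samples at a uniform time in $[0,1/2]$. The law of a half-sweep, including its update times, is therefore invariant under time reversal. Reversal exchanges $X_i^-$ and $X_i^+$.

Let $\mathsf{St}$ be the event that every visited input is stable, and set

$$
G^\pm=\sum_{i:\,u_i\le1/2}g_i(X_i^\pm).
$$

**Lemma 1 (Turnover of the residual syndrome).** *For each sign, $\Pr(\mathsf{St},\ G^\pm>3b)\le e^{-b/\theta}$.*

*Proof.* By reversal, it suffices to treat $G^-$. Let $\tilde g_i$ equal $g_i$ on stable inputs and zero elsewhere. Let $G_u$ be the sum of $\tilde g_i(X_i^-)$ over the updates up to time $u$.

A clock that has not yet rung has rate $1/(1-u)\le2$. Using Eq. (5) and $e^x-1\le2x$ on $[0,1]$,

$$
\frac{d}{du}\,\mathbb E\,e^{G_u/\theta}\le2\,\mathbb E\Big[e^{G_u/\theta}\sum_i\big(e^{\tilde g_i(X_u)/\theta}-1\big)\Big]\le\frac{4b}{\theta}\,\mathbb E\,e^{G_u/\theta}.
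$$

Thus $\mathbb E\,e^{G_{1/2}/\theta}\le e^{2b/\theta}$. On $\mathsf{St}$ we have $G^-=G_{1/2}$, so Markov's inequality gives the claim. ∎

Condition (S2) limits only the removal of violations. We control their creation with a forward–backward martingale decomposition, following Lyons and Zheng [21]. The one-sided variance below is modelled on the theory of self-bounding functions [22].

**Lemma 2 (The residual syndrome stays light).**

$$
\Pr\Big(\mathsf{St},\ G^+\le3b,\ G^-\le3b,\ \max_u\Phi(X_u)>\Phi(X_0)+1\Big)\le4e^{-\beta}.
$$

*Proof.* Let $\chi(\omega,y)$ be $\Phi(\omega)-\Phi(y)$ clipped to $[-\theta,\theta]$. This function is antisymmetric. At the update of coordinate $i$, let $y$ be the current input with that coordinate freshly resampled, and put

$$
Y_i^\pm=\mathbb E_y\,\chi(X_i^\pm,y),\qquad z_i^\pm=\mathbb E_y\big[\max\{\chi(X_i^\pm,y),0\}^2\big].
$$

On $\mathsf{St}$ no clipping occurs, so Eqs. (5) and (6) give

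$$
\Phi(X_i^+)-\Phi(X_i^-)=Y_i^+-Y_i^-,\qquad z_i^\pm\le2\theta\,g_i(X_i^\pm). \tag{7}
$$

Condition on all clocks and on the history before this update. Then $X_i^+$ and $y$ are independent and identically distributed, so $\chi(X_i^+,y)$ is symmetric. For $|\lambda|\theta\le1/4$, Jensen's inequality gives

$$
\mathbb E\,e^{\lambda Y_i^+-2\lambda^2z_i^+}\le\mathbb E\,\frac{e^{x-2x^2}+e^{-x}}2\le1,\qquad x=\lambda\,|\chi(X_i^+,y)|.
$$

For the last step, use $e^h\le1+h+0.6h^2$ for $h\le1/2$. When $|x|\le1/4$, the numerator is at most $2-2x^2+0.6(2.25+1)x^2\le2$.

It follows that $\exp\big(\lambda\sum Y_i^+-2\lambda^2\sum z_i^+\big)$, summed in time order, is a nonnegative supermartingale. On the event of the lemma, $\sum z_i^+\le6\theta b$. Take $\lambda=\pm1/(72\theta b)$, for which

$$
|\lambda|/3-12\lambda^2\theta b=\beta.
$$

By the maximal inequality, the probability that the event holds and some initial sum of the $Y_i^+$ exceeds $1/3$ in absolute value is at most $2e^{-\beta}$. By reversal, the same bound holds for the final sums of the $Y_i^-$.

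Outside these two exceptions, every initial sum of the $Y_i^-$ is a difference of two final sums, and has absolute value at most $2/3$. Equation (7) then gives $\Phi(X_u)\le\Phi(X_0)+1$ for all $u$. ∎

*Proof of Theorem 1.* Take two independent shots, with inputs $\omega$ and $\omega'$. With probability $2P_{\rm right}P_{\rm wrong}$, both are accepted and exactly one is right.

Replace $\omega_i$ by $\omega_i'$ at an independent uniform time $u_i\in[0,1]$. The first half of this path is a half-sweep from $\omega$. The second half, read backwards, is a half-sweep from $\omega'$. Each of the $M+1$ visited inputs has the original input distribution. By Lemmas 1 and 2, and since $b/\theta\ge\beta$, the following hold outside an event of probability at most $12e^{-\beta}+(M+1)\eta$:

- every visited input is stable;
- in each half, $G^\pm\le3b$;
- in each half, $\Phi$ exceeds its starting value by at most one.

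Assume these statements, and suppose that both shots are accepted, with repairs $x$ and $x'$. Then $S\le t$ at both ends, so $S+t\le2et$ along the whole path.

Call a step *active* if it changes $Hr$. An active step clears a detector either forwards or backwards, so

$$
g_i(X_i^-)+g_i(X_i^+)\ge\frac1{2et}.
$$

There are therefore at most $24e\,bt<66bt$ active steps.

Up to a trivial vector, each step changes $r$ by a vector of weight at most $a<d$. For an inactive step this vector has zero syndrome, and so it is trivial. Hence $r(\omega)+x+r(\omega')+x'$ equals, up to a trivial vector, a vector of weight less than

$$
66abt+d/2=d.
$$

It has zero syndrome and is therefore trivial. The two shots are then both right or both wrong. We conclude that $2P_{\rm right}P_{\rm wrong}\le12e^{-\beta}+(M+1)\eta$, which implies Eq. (1). ∎

*Proof of Corollary 1.* Treat each fault and its seed as one coordinate. A round sends messages from detectors to fault nodes and back. Recomputing the residual syndrome between passes is a message of the second kind. By induction, $r_f$ depends only on coordinates within Tanner distance $2T$ of $f$.

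There are at most $w^{2T}$ fault nodes within that distance. One coordinate thus affects at most $w^{2T}$ residual bits, and one residual detector depends on at most $w^{2T+1}$ coordinates. Every input is stable, and $wa^2b^2=w^{8T+3}$. ∎

### B. Decoders of finite range

*Proof of Theorem 2.* For a site $v$, let $E_v$ be the event that $r$ violates a detector within distance $2R$ of $v$. Put $\mu=\sum_v\Pr(E_v)$. The event $E_v$ depends only on coordinates within $4R$ of $v$, so events at sites pairwise more than $8R$ apart are independent.

Greedy colouring divides the sites into $\Delta$ classes with this separation. One class carries at least $\mu/\Delta$ of the sum. Acceptance excludes every $E_v$, so $P_{\rm acc}\le e^{-\mu/\Delta}$.

Now pass from $\omega$ to an independent $\omega'$ one site at a time, in a fixed order. The step at $v$ changes $r$ only within distance $R$ of $v$. Since $D\ge2$, an inactive step changes $r$ by a trivial vector. An active step requires $E_v$ to hold just before or just after it. This requirement has probability at most $2\Pr(E_v)$, and the requirements at sites pairwise more than $8R$ apart are independent.

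If both shots are accepted and exactly one is right, the active steps sum to a logical vector. Choose a maximal set of active sites pairwise more than $8R$ apart. Balls of radius $9R$ about them cover that vector, so the set has at least $D$ elements. A union bound gives

$$
2P_{\rm right}P_{\rm wrong}\le\frac{(2\mu)^D}{D!}\le\frac{[2\Delta\ln(1/P_{\rm acc})]^D}{D!}.
$$

If $\ln(1/P_{\rm acc})\le D/(15\Delta)$, this is at most $(2e/15)^D\le e^{-D}$. Otherwise, $P_{\rm right}P_{\rm wrong}\le P_{\rm acc}^2\le e^{-D/(8\Delta)}$. This proves Eq. (2). The last claim follows from $\ln(1/P_{\rm acc})\le2P_{\rm inc}$ for $P_{\rm inc}\le1/2$. ∎

### C. Quantum channels of finite range

Rescale the metric so that $R=1$, and let $B_\ell(I)$ be the set of sites within distance $\ell$ of $I$. Write $\Pi=\Pi_0$ for the code projector. If an operator $O$ on qubits and ancillas is supported on fewer than $D$ blocks, expanding it in Pauli operators gives the Knill–Laflamme relation [23]

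$$
\Pi O\Pi=\Pi\otimes O_{\rm anc}. \tag{8}
$$

Let $P_v$ project onto the event that some check at site $v$ is violated. Define

$$
h_v=1-V\big[(1-P_v)\otimes|0\rangle\langle0|_v\big]V^\dagger,\qquad Q=\prod_v(1-h_v).
$$

The $h_v$ are commuting projectors supported on $B_2(v)$. The range of $Q$ is the image under $V$ of the code space with initialized ancillas. With $A=\sum_{s\in\mathcal S}\Pi_s$, we have $P_{\rm acc}=\|QAQ\|$. We call a set of sites *separated* if its pairwise distances exceed $6$.

**Lemma 3 (Independent violations).** *There are numbers $\delta_v$ such that, in every state in the range of $Q$, the sites of any separated set are violated independently, with probabilities $\delta_v$. With $\mu=\sum_v\delta_v$,*

$$
P_{\rm acc}\le2^te^{-\mu/(2\Delta)}. \tag{9}
$$

*Proof.* The argument follows Refs. [20,24]. The operator $V^\dagger P_vV$ lies in one block and $D\ge2$, so Eq. (8) gives $QP_vQ=\delta_vQ$.

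Let $I$ be separated, fix $v\in I$, and let $P'=\prod_{u\in I\setminus\{v\}}P_u$. Let $Q_1$ be the product of those $1-h_u$ for which $B_2(u)$ meets $B_1(v)$. Then $Q_1$ commutes with $P'$, and the other factors of $Q$ commute with $P_v$. Hence

$$
QP'P_vQ=QP'Q_1P_vQ=QP'QP_vQ=\delta_v\,QP'Q.
$$

Induction proves independence.

By greedy colouring, some separated set $I$ has $\sum_{v\in I}\delta_v\ge\mu/\Delta$. Let $Y$ count its violated sites. Acceptance requires $Y\le t$, which has probability at most $2^t\,\mathbb E\,2^{-Y}=2^t\prod_{v\in I}(1-\delta_v/2)$. ∎

**Lemma 4 (Local approximation of the acceptance test).** *For each integer $u\ge1$, there is a linear combination $A_u$ of operators, each supported on fewer than $u$ balls of radius $13$, such that*

$$
\|(A-A_u)Q\|^2\le\sum_{j\ge u}\frac{(9\mu)^j}{j!}.
$$

*Proof.* Regard $A$ as a $\{0,1\}$-valued function on all strings of check outcomes. For a string $s$, join violated sites at distance at most $6$. Call the restrictions of $s$ to the resulting components its *clusters*. Let $c(s)$ be their number, and let $n(s)$ be the largest size of a separated set of violated sites. Then $c(s)\le n(s)$.

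Write $\sigma\preceq s$ if $\sigma$ is a sum of some of the clusters of $s$. Möbius inversion over subsets of clusters gives

$$
A(s)=\sum_{\sigma\preceq s}\alpha(\sigma),\qquad\alpha(\sigma)=\sum_{\sigma'\preceq\sigma}(-1)^{c(\sigma)-c(\sigma')}A(\sigma').
$$

In particular, $|\alpha(\sigma)|\le2^{c(\sigma)}$.

The relation $\sigma\preceq s$ holds exactly when $s$ agrees with $\sigma$ at all sites within distance $6$ of a violated site of $\sigma$. Those violated sites lie within distance $6$ of a separated set of size $n(\sigma)$. Thus the projector $\Pi[\sigma]=\sum_{s\succeq\sigma}\Pi_s$ is supported on $n(\sigma)$ balls of radius $13$.

Set $A_u=\sum_{n(\sigma)<u}\alpha(\sigma)\Pi[\sigma]$. The function $A-A_u$ vanishes when $n(s)<u$. It is always bounded in absolute value by

$$
\sum_{\sigma\preceq s}2^{c(\sigma)}=3^{c(s)}\le3^{n(s)}.
$$

In any state in the range of $Q$, Lemma 3 and a union bound give $\Pr(n(s)\ge j)\le\mu^j/j!$. Summing $9^j\Pr(n(s)=j)$ over $j\ge u$ proves the claim. ∎

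**Lemma 5 (Dimension count).** *Let $K:\mathcal C\to\mathcal C\otimes\mathcal J$ be a contraction between finite-dimensional spaces. Suppose that a unit vector $\zeta$ satisfies $\|K^\dagger(W\otimes1)\zeta\|^2\ge1-\epsilon^2$ for every unitary $W$ on $\mathcal C$. Then $\|K-U\otimes|\varphi\rangle\|\le4\epsilon$ for some unitary $U$ and unit vector $\varphi$.*

*Proof.* Let $\rho$ be the reduced state of $\zeta$ on $\mathcal J$. Averaging over Haar-random $W$ gives

$$
1-\epsilon^2\le\frac{\operatorname{Tr}[KK^\dagger(1\otimes\rho)]}{\dim\mathcal C}\le\|\rho\|,
$$

since $\operatorname{Tr}KK^\dagger\le\dim\mathcal C$. By the Schmidt decomposition, $\zeta$ is within $\sqrt2\,\epsilon$ of a unit product vector $\psi\otimes\varphi$.

Let $F=1\otimes|\varphi\rangle$ and $\epsilon'=(1+\sqrt2)\epsilon$. The hypothesis says that $\|(1-KK^\dagger)^{1/2}(W\otimes1)\zeta\|\le\epsilon$. As $W\psi$ ranges over all unit vectors, we obtain $\|(1-KK^\dagger)^{1/2}F\|\le\epsilon'$.

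Take the polar decomposition $K^\dagger F=U^\dagger J$, with $U$ unitary and $0\le J\le1$. Then $J\ge J^2\ge1-\epsilon'^2$, and

$$
(KU^\dagger-F)^\dagger(KU^\dagger-F)\le2-2J\le2\epsilon'^2.
$$

Hence $\|K-FU\|\le\sqrt2\,\epsilon'\le4\epsilon$. ∎

*Proof of Theorem 3.* We may assume $P_{\rm acc}>0$. Choose a unit vector $q$ in the range of $Q$ with $QAq=P_{\rm acc}\,q$, and put

$$
\xi=Aq,\qquad\gamma=\frac{e^{9\mu}(9\mu)^m}{m!}.
$$

Then $\|\xi\|^2=P_{\rm acc}$ and $\|Q\xi\|=P_{\rm acc}$. We show that applying a logical unitary to $\xi$ barely changes its projection onto the range of $Q$.

*Thinning the checks.* Order the sites and define

$$
\tilde h_v=h_v\prod_{u<v,\ \operatorname{dist}(u,v)\le30}(1-h_u),\qquad N=\sum_v\tilde h_v.
$$

The $\tilde h_v$ are commuting projectors, each supported on one block. In a joint eigenspace of the $h_v$, the first site with $h_v=1$ also has $\tilde h_v=1$. Thus $Q$ is the projector onto $N=0$. Moreover, the sites with $\tilde h_v=1$ are pairwise more than $30$ apart.

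If $O$ is supported on $B_{13}(I)$, then $h_vOq=0$ for every $v\notin B_{15}(I)$. A ball of radius $15$ contains at most one site with $\tilde h_v=1$, so $Oq$ lies in the subspace $N\le|I|$. Hence $\mathbf 1_{N\ge u}A_uq=0$, and Lemma 4 gives

$$
\|\mathbf 1_{N\ge u}\,\xi\|^2\le\sum_{j\ge u}\frac{(9\mu)^j}{j!}.
$$

Using $\binom xm=\sum_{u=m}^x\binom{u-1}{m-1}$, we find

$$
\Big\langle\xi\Big|\binom Nm\Big|\xi\Big\rangle\le\sum_{j\ge m}\binom jm\frac{(9\mu)^j}{j!}=\gamma. \tag{10}
$$

*Applying a logical unitary.* Let $\mathcal C$ be the code space, and let $\mathcal J$ consist of the ancillas and a syndrome register. The map

$$
\Gamma=\sum_{s\in\mathcal S}C_s\Pi_s\otimes|s\rangle
$$

takes values in $\mathcal C\otimes\mathcal J$ and satisfies $\Gamma^\dagger\Gamma=A$. For a unitary $W$ on $\mathcal C$, put $\xi_W=\Gamma^\dagger(W\otimes1)\Gamma\xi$.

Suppose that $O$ is supported on at most $m$ blocks. Then

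$$
\Gamma O\Gamma^\dagger=\sum_{s,s'\in\mathcal S}\Pi C_sOC_{s'}^\dagger\Pi\otimes|s\rangle\langle s'|.
$$

Since $m+2\tau<D$, Eq. (8) shows that this operator acts only on $\mathcal J$. Thus $O$ has the same expectation in $\xi_W$ and in $\xi$. The same holds for $\binom Nj$ whenever $j\le m$, because it is a sum of products of $j$ projectors $\tilde h_v$.

Truncated inclusion–exclusion gives

$$
Q=\sum_{j<m}(-1)^j\binom Nj+(-1)^m\,\Xi,\qquad0\le\Xi\le\binom Nm.
$$

Here $\Xi$ equals $\binom{N-1}{m-1}$ on $N\ge1$ and vanishes on $N=0$. The sum has equal expectations in $\xi_W$ and $\xi$. By Eq. (10), both expectations of $\Xi$ lie in $[0,\gamma]$. Therefore

$$
\|Q\xi_W\|^2\ge P_{\rm acc}^2-\gamma\quad\text{for every }W. \tag{11}
$$

*Extracting the unitary.* Define $K\psi=P_{\rm acc}^{-1/2}\,\Gamma V(\psi\otimes|0\rangle)$ on $\mathcal C$, and let $\zeta=P_{\rm acc}^{-1/2}\,\Gamma\xi$. Then $K$ is a contraction, $\zeta$ is a unit vector, and

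$$
\mathcal E(\rho)=P_{\rm acc}\operatorname{Tr}_{\mathcal J}K\rho K^\dagger,\qquad\|K^\dagger(W\otimes1)\zeta\|=\frac{\|Q\xi_W\|}{P_{\rm acc}}.
$$

Equation (11) and Lemma 5 yield

$$
\|K-U\otimes|\varphi\rangle\|\le\frac{4\sqrt\gamma}{P_{\rm acc}}. \tag{12}
$$

Both operators are contractions, so $\|\mathcal E-P_{\rm acc}\,\mathcal U\|_\diamond\le8\sqrt\gamma$. Equation (9) gives $9\mu\le\kappa$, which proves Eq. (3).

For Eq. (4), suppose first that $\mu\le m/100$. Then $\gamma\le(0.09\,e^{1.09})^m\le e^{-m}$, which suffices. Otherwise, Eq. (9) and $t\le m/(400\Delta)$ give $P_{\rm acc}\le e^{-m/(400\Delta)}$. The diamond distance is at most $2P_{\rm acc}$, so Eq. (4) holds in this case too. ∎

### D. The surface code

*Proof of Corollary 2.* We may take $R$ to be an integer. Use $R\times R$ cells as sites, with the maximum metric, so that the channel has range one. There are $\ell=\lceil d/R\rceil$ cells per side, and $\Delta\le17^2$.

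Every row of qubits supports a representative of $\bar X$, and every column supports one of $\bar Z$. A nontrivial logical Pauli operator anticommutes with $\bar X$ or $\bar Z$, so it meets every row or every column. Hence $D\ge\ell/65$. Put $m=\lfloor\ell/65\rfloor-1$. By enlarging $C$, we may assume $m\ge1$. We use the preceding proof with $t=\tau=0$ and $A=\Pi$.

Represent $\bar X$ on the top row. The operator $P_{\rm acc}K^\dagger\bar XK$ is the compression of $V^\dagger\bar X\Pi V$ to the code space with initialized ancillas. By Lemma 4, replacing $\Pi$ by $A_m$ changes this compression by at most $\sqrt\gamma$ in norm.

Each term of $V^\dagger\bar XA_mV$ meets at most $2+29(m-1)<\ell$ rows of cells. It therefore commutes with a representative of $\bar X$ on a row that it misses, and its compression commutes with $\bar X$. By Eq. (12), $P_{\rm acc}K^\dagger\bar XK$ is within $8\sqrt\gamma$ of $P_{\rm acc}U^\dagger\bar XU$. Consequently,

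$$
P_{\rm acc}\,\big\|[U^\dagger\bar XU,\bar X]\big\|\le18\sqrt\gamma.
$$

The same argument applies to $\bar Z$.

The Bloch-sphere rotation defined by $U$ thus preserves the unoriented $x$ and $z$ axes up to an angle $O(\sqrt\gamma/P_{\rm acc})$. It lies within that order of a diagonal rotation, and the diagonal rotations are the Pauli operators. Hence $\|\mathcal E-P_{\rm acc}\mathcal P\|_\diamond=O(\sqrt\gamma)$ for some $\mathcal P$. The two cases $\mu\le m/100$ and $\mu>m/100$ now conclude the proof as before. ∎

### E. Sharpness and necessity of the hypotheses

In the first three examples there are no physical faults. The residual is generated by the seeds of the decoder, and shots are accepted when $S=0$. Let $x_*$ be a logical vector of weight $d$.

*The exponent in Theorem 1.* Apply each bit of $x_*$ according to its own fair coin. If the rows of $H$ have weight at most $w$, every input is $(1,w)$-stable, and $P_{\rm right}P_{\rm wrong}\ge4^{-d}$. The linear dependence of the exponent on $d$ is therefore optimal.

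*The stability conditions.* A single fair coin that applies all of $x_*$ satisfies (S2) and has $P_{\rm right}=P_{\rm wrong}=1/2$. So (S1) is needed. Next, toss an even number $M$ of fair coins. Let $j$ be the number of heads minus $M/2$, clipped to $[0,d]$, and apply the first $j$ bits of $x_*$. This satisfies (S1) with $a=1$, yet both probabilities tend to $1/2$ as $M/d^2\to\infty$. So (S2) is needed too.

*The trade-off in Theorem 2.* Take a logical vector supported on the smallest possible number $D'$ of sites. Let each site apply its part independently with probability $p\le1/2$. Then $P_{\rm right}\ge(1-p)^{D'}$, $P_{\rm wrong}\ge p^{D'}$ and $\ln(1/P_{\rm acc})\le2pD'$. It follows that

$$
P_{\rm right}P_{\rm wrong}\ge\left(\frac{\ln(1/P_{\rm acc})}{4D'}\right)^{D'}.
$$

On a coarse-grained lattice, a block contains a bounded number of sites, so $D'=\Theta(D)$.

*The success probability in Corollary 2.* Suppose that $\ell=\lceil d/R\rceil$ is odd. Split a column representative of $\bar Z$ into $\ell$ segments $Z_1,\dots,Z_\ell$ of length at most $R$, and apply $\prod_j e^{i\vartheta Z_j}$. Every proper nonempty product of segments is detected. The accepted operator is therefore

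$$
\cos^\ell\vartheta+i^\ell\sin^\ell\vartheta\,\bar Z.
$$

As $\vartheta$ varies, this realizes every logical $Z$ rotation, with success probability at least $2^{1-\ell}$. For $R=1$, this is the mechanism of Ref. [19].

## References

[1] H.-Y. Hu, Z. Wang, B. Luo, T. Xiang, and C. Zhao, Fast and accurate neural triage decoding of ultra-high-rate quantum LDPC codes, arXiv:2610.40490 (2026).

[2] N. Delfosse, Hierarchical decoding to reduce hardware requirements for quantum computing, arXiv:2001.11427 (2020).

[3] P. Panteleev and G. Kalachev, Degenerate quantum LDPC codes with good finite length performance, Quantum **5**, 585 (2021).

[4] Syndrome-verified neural pre-decoding for quantum error correction, arXiv:2612.34430 (2026).

[5] D. J. C. MacKay, Good error-correcting codes based on very sparse matrices, IEEE Trans. Inf. Theory **45**, 399 (1999).

[6] A. A. Kovalev and L. P. Pryadko, Fault tolerance of quantum low-density parity check codes with sublinear distance scaling, Phys. Rev. A **87**, 020304(R) (2013).

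[7] D. Gottesman, Fault-tolerant quantum computation with constant overhead, Quantum Inf. Comput. **14**, 1338 (2014).

[8] Y. Zhao, Y. Yuan, and D. E. Liu, Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time, arXiv:2612.37329 (2026).

[9] Z. Han, Y. Zhao, Y. Xu, Y. Wang, and Z.-W. Liu, Coherent error threshold for quantum LDPC codes, arXiv:2609.20537 (2026).

[10] T. Wagner, H. Kampermann, D. Bruß, and M. Kliesch, Learning logical Pauli noise in quantum error correction, Phys. Rev. Lett. **130**, 200601 (2023).

[11] X. Xiao, D. Hangleiter, D. Bluvstein, M. D. Lukin, and M. J. Gullans, In-situ benchmarking of fault-tolerant quantum circuits. I. Clifford circuits, arXiv:2601.21472 (2026).

[12] Certified training removes low-weight failures of neural quantum error correction decoders, arXiv:2612.11630 (2026).

[13] G. D. Forney, Exponential error bounds for erasure, list, and decision feedback schemes, IEEE Trans. Inf. Theory **14**, 206 (1968).

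[14] D. Gamarnik, The overlap gap property: a topological barrier to optimizing over random structures, Proc. Natl. Acad. Sci. USA **118**, e2108492118 (2021).

[15] S. Lovett and E. Viola, Bounded-depth circuits cannot sample good codes, Comput. Complex. **21**, 245 (2012).

[16] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (Cambridge University Press, 1989), p. 148.

[17] B. Eastin and E. Knill, Restrictions on transversal encoded quantum gate sets, Phys. Rev. Lett. **102**, 110502 (2009).

[18] S. Bravyi and R. König, Classification of topologically protected gates for local stabilizer codes, Phys. Rev. Lett. **110**, 170503 (2013).

[19] H. Choi, F. T. Chong, D. Englund, and Y. Ding, Fault tolerant non-Clifford state preparation for arbitrary rotations, arXiv:2303.17380 (2023).

[20] S. Bravyi, D. Lee, Z. Li, and B. Yoshida, How much entanglement is needed for quantum error correction?, arXiv:2405.01332 (2024).

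[21] T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Astérisque **157–158**, 249 (1988).

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[23] E. Knill and R. Laflamme, Theory of quantum error-correcting codes, Phys. Rev. A **55**, 900 (1997).

[24] S. Bravyi, D. Poulin, and B. Terhal, Tradeoffs for reliable quantum information storage in 2D systems, Phys. Rev. Lett. **104**, 050503 (2010).
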